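\documentclass[journal, twocolumn]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\xb}{\overline{\mathbf{x}}}
\newcommand{\Xb}{\overline{\mathbf{X}}}
\newcommand{\xt}{\widetilde{\mathbf{x}}}
\newcommand{\Bt}{\widetilde{\mathbf{B}}}
\newcommand{\mb}{\overline{m}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\bm{\mathcal{A}}}
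\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A short proof that dictionaries for sparse \\ representation are unique and stable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garfinkle and Hillar showed that a dictionary is determined by sufficiently many noisy sparse combinations of its columns, with an error linear in the noise and with no restriction on the competing dictionary other than its size. We give a short proof of their theorem that uses only elementary linear algebra. We ask how many of the original supports one recovered column can serve, and a single count then yields both the lower bound on dictionary size and the number of columns recovered. The constant we obtain is never larger than the one the original argument supports. The printed statement needs two corrections, one to its constant and one to code recovery with an oversized dictionary. We give a counterexample for each and prove the corrected theorem in full.
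\end{abstract}

\section{Introduction}\label{Intro}

\IEEEPARstart{D}{ictionary} learning looks for a set of waveforms such that every signal in a dataset is nearly a combination of a few of them. The waveforms it finds are routinely read as features of the source, be it natural images \cite{Olshausen96} or the activations of a language model \cite{Peng26}. This reading presumes that all dictionaries fitting the data are essentially the same.

To fix the setting, let $1 \leq k < m$ and call a vector \emph{$k$-sparse} if at most $k$ of its entries are nonzero. A real $n \times m$ dictionary $\A$ and $k$-sparse codes $\x_1, \ldots, \x_N$ produce the observations:
\begin{align*}
\mathbf{z}_i = \A\x_i + \mathbf{n}_i, \qquad \|\mathbf{n}_i\|_2 \leq \eta.
\end{align*}

\begin{problem}\label{Fit}
From the $\mathbf{z}_i$ alone, produce an $n \times \mb$ matrix $\B$ and $k$-sparse $\xb_i$ such that each $\B\xb_i$ is within $\eta$ of $\mathbf{z}_i$.
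\end{problem}

With $\varepsilon = 2\eta$, any solution obeys:
\begin{align}\label{fit}
\|\A\x_i - \B\xb_i\|_2 \leq \varepsilon, \qquad i = 1, \ldots, N.
\end{align}
The question is whether \eqref{fit} forces $\B$ to contain the columns of $\A$, up to order, scale, and an error proportional to $\varepsilon$.

For $\varepsilon = 0$ and $\mb = m$, Aharon, Elad, and Bruckstein \cite{Aharon06} proved uniqueness from suitably diverse data when both dictionaries satisfy the \emph{spark condition}, that is, are injective on $k$-sparse vectors. Hillar and Sommer \cite{Hillar15} removed the assumption on $\B$, and Cohen and Gillis \cite{Cohen18} reduced the sample size for dictionaries of full column rank. The general theorem, due to Garfinkle and Hillar \cite[Thm.~1]{GH}, allows noise, an overestimate $\mb > m$, and codes with few distinct supports. Recent stability results for sparse autoencoders \cite{Nelson26, Peng26} also locate columns by intersecting the spans of supports, but they impose a restricted isometry condition on the learned dictionary and so do not imply that theorem.

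The only proof of the theorem known to us is the original one. It treats $k=1$ separately and reduces the general case to it through four lemmas. These rest on two results about the gap between subspaces \cite{Kato, Morris10} and on the convergence rate of alternating projections \cite[Thm.~9.33]{Deutsch}.

Here, we keep the outline of \cite{Hillar15, GH} (pigeonhole, intersect, count) but compare individual vectors instead of subspaces. The pigeonhole step already supplies an invertible $k \times k$ block of recovered codes. Inverting it shows directly that $k$ columns of $\B$ lie near the span of each original support. If every index belongs to $r$ supports, then a column can serve at most $r$ of them, and one that serves $r$ is close to a multiple of a column of $\A$. Counting finishes the proof. The gap between subspaces, the three imported results, the case $k=1$, and the iterated pigeonholing of \cite[Lem.~4]{GH} are no longer needed.

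Sec.~\ref{Results} states the theorem and explains the two places where the version printed in \cite{GH} must be corrected. The proof is in Sec.~\ref{Proofs}, and Sec.~\ref{Discussion} comments on its hypotheses. The Appendix evaluates the constant and gives the two counterexamples.

\section{Results}\label{Results}

Write $[m] = \{1, \ldots, m\}$, and let $\cH$ be a family of $k$-element subsets of $[m]$, which we call supports.

\begin{definition}[\cite{GH}]
The \textbf{star} of $j \in [m]$ is $\sigma(j) := \{S \in \cH : j \in S\}$. The family $\cH$ is \textbf{$r$-regular} if every star has $r$ members. It has the \textbf{singleton intersection property} (\textbf{SIP}) if $\cap \sigma(j) = \{j\}$ for every $j$.
\end{definition}

Subscripts select columns of a matrix or entries of a vector. The span of the columns of $\A_S$ is $\cA_S$, with $\cA_\emptyset = \{\mathbf{0}\}$. The matrices $\X$ and $\Xb$ have columns $\x_i$ and $\xb_i$, and $\dist$ is Euclidean distance. For a matrix $\mathbf{M}$, put:
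\begin{align*}
L_q(\mathbf{M}) := \min \left\{ \frac{\|\mathbf{M}\bv\|_2}{\sqrt{q}\,\|\bv\|_2} : \bv \neq \mathbf{0} \text{ is $q$-sparse} \right\},
\end{align*}
where $q$ is lowered to the number of columns if it exceeds it. The spark condition says that $L_{2k}(\mathbf{M}) > 0$. Since $\|\bv\|_1 \leq \sqrt{q}\,\|\bv\|_2$ for $q$-sparse $\bv$, such vectors satisfy:
\begin{align}\label{l1}
L_q(\mathbf{M}) \|\bv\|_1 \leq \|\mathbf{M}\bv\|_2.
\end{align}
Our standing assumption, written $L_{2\cH}(\A) > 0$ in \cite{GH}, is:
\begin{align}\label{inj}
\A_{S \cup T} \text{ is injective for all } S, T \in \cH.
\end{align}
It ensures that a vector near several of the spans $\cA_S$ is near the span of their common columns, in the following sense.

\begin{definition}
A number $\kappa \geq 1$ is an \textbf{intersection bound}\footnote{Under \eqref{inj}, this is a constant of linear regularity in the sense of \cite{Bauschke96}.} if, for all $\bu \in \mathbb{R}^n$ and all $\cG \subseteq \cH$ with $r$ or $r+1$ members:
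\begin{align}\label{kappa}
\dist(\bu, \cA_{\cap \cG}) \leq \kappa \max_{S \in \cG} \dist(\bu, \cA_S).
\end{align}
\end{definition}

Lem.~\ref{Bounds} below gives explicit intersection bounds. We first state the theorem in terms of an arbitrary one.

\begin{theorem}\label{Main}
Let $\cH$ be $r$-regular with the SIP, let $\A$ satisfy \eqref{inj}, and let $\x_1, \ldots, \x_N$ be $k$-sparse. For each $S \in \cH$, let $I(S)$ index more than $(k-1)\binom{\mb}{k}$ of the $\x_i$, all supported in $S$ and any $k$ of them linearly independent.\footnote{As in \cite{GH}, the definition of $\lambda$ presupposes $|I(S)| \geq k$, which is automatic when $\mb \geq k$. There, $I(S)$ indexes all codes supported in $S$, which can only decrease $\lambda$.} Set:
\begin{align*}
a := \max_{j} \|\A_j\|_2, \qquad \lambda := \min_{S \in \cH} L_k(\A\X_{I(S)}) > 0,
\end{align*}
and take any $C_1 \geq \kappa a / \lambda$, where $\kappa$ is an intersection bound. Suppose an $n \times \mb$ matrix $\B$ and $k$-sparse $\xb_i$ satisfy \eqref{fit}.

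\textbf{Dictionary Recovery:} If $\varepsilon < L_2(\A)/C_1$, then $\mb \geq m$. If also $\mb(r-1) < mr$, then there are a set $J \subseteq [m]$ with $|J| = m - (r-1)(\mb - m)$, a permutation matrix $\mathbf{P}$, and an invertible diagonal matrix $\mathbf{D}$ for which $\Bt := \mathbf{BPD}$ has:
\begin{align}\label{dict}
\|\A_j - \Bt_j\|_2 \leq C_1 \varepsilon, \qquad j \in J.
\end{align}

\textbf{Code Recovery:} If in addition $\varepsilon < L_{2k}(\A_J)/C_1$, then $(\mathbf{BP})_J$ satisfies the spark condition, with:
\begin{align}\label{spark}
L_{2k}((\mathbf{BP})_J) \geq \frac{L_{2k}(\A_J) - C_1\varepsilon}{\|\mathbf{D}_J\|_1},
\end{align}
where $\|\mathbf{D}_J\|_1 = \max_{j \in J} |D_{jj}|$. Furthermore, for every $i$, the code $\xt_i := \mathbf{D}^{-1}\mathbf{P}^\top \xb_i$ has:
\begin{align}\label{code}
\|(\x_i)_J - (\xt_i)_J\|_1 \leq \frac{\left(1 + C_1 \|(\x_i)_J\|_1\right)\varepsilon + \rho_i}{L_{2k}(\A_J) - C_1\varepsilon}.
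\end{align}
Here $\rho_i := \| \sum_{j \notin J} (\x_i)_j \A_j - \sum_{j \notin J} (\xt_i)_j \Bt_j \|_2$, which is zero when $\mb = m$, and whenever $\x_i$ and $\xt_i$ are supported in $J$.
\end{theorem}

Thus a dictionary of the right size recovers every column, and each surplus column forfeits at most $r-1$ of them.

The constant in \cite{GH} is expressed through angles. The \emph{Friedrichs angle} $\theta(U,W) \in (0, \pi/2]$ between two subspaces has as its cosine the maximum of $|\langle \bv, \bw \rangle|$ over all $\bv \in U$ and $\bw \in W$ that have norm at most one and are orthogonal to $U \cap W$. For $\cG \subseteq \cH$, define $\xi(\cG) \in [0,1)$ by:
\begin{align}\label{xi}
\sqrt{1 - \xi(\cG)^2} = \max \prod_{i=1}^{\ell-1} \sin\theta\left(V_i, \cap_{j > i} V_j\right),
\end{align}
maximizing over orderings $V_1, \ldots, V_\ell$ of the spans $\cA_S$, $S \in \cG$. Let $\xi$ be the largest $\xi(\cG)$ with $|\cG| \in \{r, r+1\}$.

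\begin{lemma}\label{Bounds}
Under \eqref{inj}, each of the numbers
\begin{align*}
\text{\rm (a)} \ \ \frac{r+1}{\sqrt{1 - \xi^2}}, \qquad\qquad \text{\rm (b)} \ \ 1 + \frac{2ka}{\alpha}
\end{align*}
is an intersection bound, where $\alpha > 0$ is the least singular value among the matrices $\A_{S \cup T}$ with $S, T \in \cH$.
\end{lemma}

Part (b) is an alternative that avoids Friedrichs angles. Part (a) and the inequality $\sqrt{1-\xi^2} \geq 1 - \xi$ give the theorem of Garfinkle and Hillar.

\begin{corollary}\label{GHcor}
Thm.~\ref{Main} holds with $C_1 = \dfrac{(r+1)\,a}{(1-\xi)\,\lambda}$.
\end{corollary}

This differs from the printed \cite[Thm.~1]{GH} in two places, and in both the printed version is false.

First, the maximum defining $\xi$ is taken there only over $|\cG| = r+1$. The proof in \cite{GH} uses families of size $r$ as well, and covers them by the assertion, made after Def.~4 of that paper, that $\xi(\cG)$ cannot increase on passing to a subfamily. Wherever that assertion holds, Cor.~\ref{GHcor} has exactly the printed constant. In Ex.~\ref{ExGrid} it fails, and so does \eqref{dict} with the printed constant.

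Second, \eqref{code} is stated there without $\rho_i$, but is derived only for $\mb = m$, where $\rho_i = 0$. Ex.~\ref{ExCode} shows that the term cannot be omitted when $\mb > m$.

\section{Proofs}\label{Proofs}

We first derive code recovery from \eqref{dict}. This is the perturbation argument of \cite{GH}, with the term $\rho_i$ retained.

\begin{proof}[Proof of Thm.~\ref{Main}, code recovery]
By \eqref{dict}, every $\bv$ has $\|(\A_J - \Bt_J)\bv\|_2 \leq C_1\varepsilon\|\bv\|_1$. As $\|\bv\|_1 \leq \sqrt{q}\,\|\bv\|_2$ for $q$-sparse $\bv$, it follows that:
\begin{align*}
L_{2k}(\Bt_J) \geq L_{2k}(\A_J) - C_1\varepsilon > 0.
\end{align*}
Rescaling columns multiplies $L_{2k}$ by at most the largest absolute scale factor, which gives \eqref{spark}. Next, $\Bt\xt_i = \B\xb_i$, so \eqref{fit} implies $\|\A_J(\x_i)_J - \Bt_J(\xt_i)_J\|_2 \leq \varepsilon + \rho_i$. The $2k$-sparse vector $\bv = (\x_i)_J - (\xt_i)_J$ therefore satisfies:
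\begin{align*}
\|\Bt_J\bv\|_2 \leq C_1\varepsilon\|(\x_i)_J\|_1 + \varepsilon + \rho_i,
\end{align*}
and \eqref{code} follows from \eqref{l1}.
\end{proof}

For the dictionary, our one geometric tool is the sine of the angle between two nonzero vectors:
\begin{align*}
s(\bu, \bv) := \dist(\bu, \mathbb{R}\bv) / \|\bu\|_2.
\end{align*}
It is unchanged by scaling, and for unit vectors $s(\bu,\bv)^2 = 1 - \langle \bu, \bv \rangle^2 = \frac{1}{2}\|\bu\bu^\top - \bv\bv^\top\|_F^2$, in the Frobenius norm. Hence $s$ is symmetric and obeys the triangle inequality.

\begin{proof}[Proof of Thm.~\ref{Main}, dictionary recovery]
Let $\delta := \varepsilon/\lambda$. Since $L_2(\A) \leq a$, we have $\delta \leq \kappa\delta \leq C_1\varepsilon/a < 1$.

\emph{Step 1: Each support is served by $k$ columns.}
Fix $S \in \cH$. By the pigeonhole principle, there is a $k$-element set $K \subseteq I(S)$ such that the columns of $\Xb_K$ are all supported in one set $\pi(S) \subseteq [\mb]$ of size at most $k$. For nonzero $\bc \in \mathbb{R}^k$, the vector $\by := \A\X_K\bc$ is nonzero, and by \eqref{fit} and \eqref{l1}:
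\begin{align*}
\|\by - \B\Xb_K\bc\|_2 \leq \varepsilon\|\bc\|_1 \leq \delta\|\by\|_2.
\end{align*}
As $\delta < 1$, this gives $\B\Xb_K\bc \neq \mathbf{0}$, and $s(\by, \B\Xb_K\bc) \leq \delta$. In particular $\Xb_K$ is injective. So $|\pi(S)| = k$, and every nonzero $\bw$ supported in $\pi(S)$ has the form $\Xb_K\bc$. Since $\by \in \cA_S$ and $s$ is symmetric, every such $\bw$ satisfies:
\begin{align}\label{near}
\B\bw \neq \mathbf{0}, \qquad \dist(\B\bw, \cA_S) \leq \delta\|\B\bw\|_2.
\end{align}
We say that column $p$ of $\B$ \emph{serves} $S$ when $p \in \pi(S)$, and write $\tau(p)$ for the family of supports that it serves.

\emph{Step 2: A column serving at least $r$ supports serves exactly a star, and no two serve the same star.}
Let $\cG \subseteq \cH$ have $r$ or $r+1$ members, and let $\bw \neq \mathbf{0}$ be supported on columns serving all of them. By \eqref{kappa} and \eqref{near}:
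\begin{align}\label{key}
\dist(\B\bw, \cA_{\cap\cG}) \leq \kappa\delta\|\B\bw\|_2 < \|\B\bw\|_2,
\end{align}
so $\B\bw$ is not orthogonal to $\cA_{\cap\cG}$.

Suppose $|\tau(p)| \geq r$. Take $\bw = \e_p$, the $p$th standard basis vector, and any $\cG \subseteq \tau(p)$ of size $\min(|\tau(p)|, r+1)$. Then $\cA_{\cap\cG} \neq \{\mathbf{0}\}$, so $\cG$ lies in a star $\sigma(j)$. Stars have $r$ members, whence $\tau(p) = \cG = \sigma(j)$, and $\cA_{\cap\cG} = \mathbb{R}\A_j$ by the SIP. If a second column $p'$ had $\tau(p') = \sigma(j)$, then some nonzero $\bw$ supported in $\{p, p'\}$ would solve the single equation $\langle \B\bw, \A_j \rangle = 0$, contrary to \eqref{key}.

\emph{Step 3: Count.}
By Step 2, the columns serving $r$ supports can be listed without repetition as $p(j)$, $j \in J$, where $J \subseteq [m]$ and $\tau(p(j)) = \sigma(j)$. All other columns serve at most $r-1$. Therefore:
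\begin{align}\label{count}
mr = k|\cH| = \sum_{p=1}^{\mb} |\tau(p)| \leq (r-1)\mb + |J|.
\end{align}
Since $|J| \leq \mb$, this proves $\mb \geq m$. It also proves $|J| \geq m - (r-1)(\mb - m)$, and when this number is positive we shrink $J$ to that size.

For $j \in J$, \eqref{key} with $\bw = \e_{p(j)}$ reads $s(\B_{p(j)}, \A_j) \leq \kappa\delta < 1$. By symmetry, the orthogonal projection $d_j\B_{p(j)}$ of $\A_j$ onto $\mathbb{R}\B_{p(j)}$ is nonzero and satisfies:
\begin{align}\label{relative}
\|\A_j - d_j\B_{p(j)}\|_2 \leq \kappa\delta\|\A_j\|_2 \leq C_1\varepsilon.
\end{align}
This is \eqref{dict} for any permutation matrix $\mathbf{P}$ and invertible diagonal $\mathbf{D}$ with $\mathbf{P}\e_j = \e_{p(j)}$ and $D_{jj} = d_j$ for $j \in J$.
\end{proof}

The conclusion $\mb \geq m$ needs only $|\tau(p)| \leq r$, and so uses \eqref{kappa} only for $|\cG| = r+1$. Since Lem.~\ref{Bounds}(a) is proved one family at a time, this part of the theorem holds even with the constant printed in \cite{GH}.

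\section{Discussion}\label{Discussion}

The difficulty in the theorem is that nothing is assumed about $\B$, whose columns may be arbitrarily close to dependent. The proof avoids this difficulty because \eqref{near} is a relative estimate: it uses the inverse of a block of $\Xb$ but never the norm of that inverse. Moreover, distinct columns of $\A$ are matched to distinct columns of $\B$ simply because their stars differ, so no separate argument for $k=1$ is required.

The argument gives somewhat more than was asked. Dictionary recovery uses only $\varepsilon < \lambda/\kappa$, and \eqref{relative} bounds the error in each column relative to its own length. Lem.~\ref{Bounds}(a) improves the constant of Cor.~\ref{GHcor} by the factor $\sqrt{(1+\xi)/(1-\xi)}$. Lem.~\ref{Bounds}(b) has no factor of $r$ and takes at most $|\cH|^2$ singular value computations, whereas the definition of $\xi$ involves a number of angles exponential in $r$. The sample size and the cost of computing $\lambda$ are as in \cite{GH}. Both come from the pigeonholing in Step 1, and any other way of obtaining \eqref{near} from fewer samples could be combined with Steps 2 and 3 unchanged.

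\section{Appendix}

We prove Lem.~\ref{Bounds} and then give the counterexamples, on which none of the proofs depend. Inequality \eqref{two} and its proof are found in \cite[Prop.~2.2]{Gunturk19}.

\begin{proof}[Proof of Lem.~\ref{Bounds}]
(a) Any two subspaces $U, W$ satisfy:
\begin{multline}\label{two}
\sin\theta(U,W) \dist(\bu, U \cap W) \\ \leq \dist(\bu, U) + \dist(\bu, W).
\end{multline}
Indeed, translating $\bu$ by an element of $U \cap W$ and scaling, we may assume it is a unit vector orthogonal to $U \cap W$. Its projections $\bv$ and $\bw$ onto $U$ and $W$ are then orthogonal to $U \cap W$ too. If either is zero, the right side is at least one. Otherwise $\sin\theta(U,W) \leq s(\bv,\bw) \leq s(\bu,\bv) + s(\bu,\bw)$, which is \eqref{two}.

Order the spans as in the maximum in \eqref{xi}, and apply \eqref{two} to $U = V_i$ and $W = \cap_{j>i}V_j$ for $i = 1, \ldots, \ell-1$ in turn. As sines are at most one, we get:
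\begin{align*}
\sqrt{1-\xi(\cG)^2}\, \dist(\bu, \cap_{S \in \cG}\cA_S) \leq \sum_{S \in \cG} \dist(\bu, \cA_S).
\end{align*}
The sum has at most $r+1$ terms. Finally, $\cap_{S \in \cG}\cA_S = \cA_{\cap\cG}$, since by \eqref{inj} a vector in $\cA_S \cap \cA_T$ has the same coefficients in both expansions.

(b) Let $d$ be the maximum in \eqref{kappa}. For each $S \in \cG$, choose $\bv^S$ supported in $S$ with $\|\bu - \A\bv^S\|_2 \leq d$. Then $\|\bv^S - \bv^T\|_2 \leq 2d/\alpha$ for $S, T \in \cG$. Fix $S$. Each $j \in S \setminus \cap\cG$ is missing from some $T \in \cG$, so $|v^S_j| \leq 2d/\alpha$. Setting these at most $k$ entries to zero moves $\A\bv^S$ into $\cA_{\cap\cG}$, through a distance of at most $2kad/\alpha$.
\end{proof}

\begin{example}[The constant must involve families of size $r$]\label{ExGrid}
Number the cells of a $3 \times 3$ grid from $1$ to $9$, row by row, and let $\cH$ consist of its six horizontal and vertical lines. Then $k = 3$, $r = 2$, and the SIP holds. Fix codes supported in these lines as in Thm.~\ref{Main}, with $\mb = m = 9$. Let $\A$ be the identity matrix except for the column:
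\begin{align*}
\A_7 = \e_2 + \e_3 - \e_4 + t\e_7.
\end{align*}
For $t > 0$ it is invertible, so \eqref{inj} holds. For $t = 0$ its kernel is spanned by one vector, whose support $\{2,3,4,7\}$ meets all six lines. So even at $t=0$, any two columns are independent, as are the six columns on any two parallel lines. By continuity, $L_2(\A)$, $\lambda$, and the angles between the spans of parallel lines stay bounded away from zero as $t \to 0$.

Any three lines include two parallel ones. Placing these last in \eqref{xi} makes the product equal to the sine of their angle, because $\theta(V_1, \{\mathbf{0}\}) = \pi/2$. Hence $\max_{|\cG| = 3}\xi(\cG)$ stays bounded away from one, and the constant printed in \cite{GH} stays bounded.

Let $\B$ equal $\A$ except for $\B_1 = \e_1 + \e_2 + \e_3$. Then:
\begin{align*}
\A_1 = \B_1 - \B_2 - \B_3 = \B_1 - \B_4 - \B_7 + t\e_7.
\end{align*}
Using the first expression on the line $\{1,2,3\}$ and the second on $\{1,4,7\}$, we obtain $3$-sparse codes satisfying \eqref{fit} with $\varepsilon = O(t)$. Yet $\A_1 = \e_1$ is at distance at least $\sqrt{2/3}$ from every multiple of every column of $\B$. For small $t$, therefore, \eqref{dict} fails with the printed constant.
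\end{example}

\begin{example}[The term $\rho_i$ cannot be omitted]\label{ExCode}
Let $\A$ be the $3 \times 3$ identity, let $\cH$ consist of all three pairs, and let $\B = [\e_1, \e_2, \e_3, \e_1 + \e_2]$. Then $k = r = 2$, $\mb = 4$, and $|J| = 2$. Take the codes $\e_j + c\,\e_{j'}$ for $j < j'$ and $c = 1, \ldots, 7$. Encode $\x_1 = \e_1 + \e_2$ by $\xb_1 = \e_4$, and every other sample by its original code, so that \eqref{fit} holds with $\varepsilon = 0$. Whichever $J$ is chosen, \eqref{dict} forces $\mathbf{P}\e_j = \e_j$ for $j \in J$, so $(\xt_1)_J = \mathbf{0}$. But $J$ contains $1$ or $2$. The left side of \eqref{code} is thus at least one, while without $\rho_1$ its right side is zero.
\end{example}

\end{document}
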